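# Optimal Asynchronous Iteration for Systems of Nonlinear Equations on Many Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of $N$ analytic equations is to be solved near a simple zero by $p$ processes. One value of the $i$th equation takes $a_i$ units of time, and only evaluations are charged. For fixed $N$ and fixed integers $a_i$, the best order of convergence per unit of time, $\rho$, over all algorithms is found up to a factor $1+o(1)$ as $p\to\infty$. If the $a_i$ have no common factor, then

$$\rho^{\,a_1+\cdots+a_N}\sim\frac{(N-1)!\;p}{(a_1\cdots a_N)^{1/N}}.$$

Thus the solution time is governed by the sum of the costs, although the equations are evaluated concurrently. This order is reached by a pipelined interpolation method. The matching bound holds for randomized algorithms and for almost every system under a Gaussian measure. For large $p$, synchronization costs a factor $O(\log N)$, and for some costs a factor $\Omega(\log N)$. For derivative-free algorithms with sufficiently many processes, bounds uniform in $N$ are also given.

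Categories and Subject Descriptors: G.1.0 [**Numerical Analysis**]: General—*parallel algorithms*; G.1.5 [**Numerical Analysis**]: Roots of Nonlinear Equations—*systems of equations*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Asynchronous algorithms, optimal order, multivariate interpolation, lower bounds

## 1. *Introduction*

Let $F=(f_1,\dots,f_N)$ be a real analytic function of $N$ variables with a simple zero $x^*$. We ask how fast $p$ processes can solve

$$F(x)=0$$

to high accuracy when the evaluations they perform take different amounts of time.

Bojańczyk [2], building on Kung [12], studied this question for asynchronous Newton methods and found that no number of processes gives a speedup above 4. His class has two restrictions: every step is a Newton step, and $F$ is evaluated as a whole. He notes that unequal costs of the component evaluations leave synchronized processes idle, and that Baudet [1] lets the components be evaluated at different points. Neither possibility is analyzed in [2].

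For one equation, the work of Miranker [13], Rice [14], and Winograd [17] shows that the best speedup is logarithmic in $p$; the sequential bound is due to Brent, Winograd, and Wolfe [4]. For systems, Brown [5] and Brent [3] gave sequential methods that evaluate the components separately. The recent order bounds of Castro Marín [7] concern sequential methods without memory and are obtained by reduction to one equation. Asynchronous optimization has been studied in, for example, [8, 11, 16], where the concern is with linear or slower rates. We know of no earlier determination of the optimal parallel order for systems.

We remove both restrictions of [2]. Let one value of $f_i$ take $a_i$ units of time, and put $A=a_1+\cdots+a_N$. Arithmetic is exact, and arithmetic and communication are free. Our main result, Theorem 3.1, is the asymptotic formula for the optimal order stated in the abstract. It implies that the least time needed for accuracy $\epsilon$ is

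$$(1+o(1))\,\frac{a_1+\cdots+a_N}{\log p}\,\log\log\frac1\epsilon, \tag{1.1}$$

where $N$ and the costs are fixed, $\epsilon\to0$, and then $p\to\infty$. Randomization does not improve (1.1), nor do derivatives of bounded order that take at least as long as values.

Section 2 introduces the method that attains (1.1), and Section 3 proves that it is optimal among all algorithms. Section 4 treats large $N$ for derivative-free algorithms. With unit costs and $N^\gamma$ processes, where $\gamma>2$ is not an integer, the optimal order tends to $\lfloor\gamma\rfloor$. Section 5 shows that the largest gain of asynchronous over synchronized algorithms, as $p\to\infty$, is of order $\log N$. Logarithms are natural unless a base is shown.

## 2. *Asynchronous Interpolation Method*

We begin with an informal count. Suppose that an evaluation of $f_j$ launched at time $t$ contributes to a model $M_j$ of $f_j$ whose error near $x^*$ is $\exp(-\lambda^t)$. At time $t$, the newest model of $f_j$ was launched at time $t-a_j$. In the coordinates $y_j=M_j(x)$, the zero therefore lies in the box

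$$|y_j|\le\exp(-\lambda^{t-a_j}),\qquad j=1,\dots,N.$$

To approximate an analytic function on this box within $\exp(-\lambda^t)$, we need only the monomials $y^\alpha$ with $\sum_j\alpha_j\lambda^{-a_j}\le1$. There are about $\lambda^A/N!$ of them, and the values needed to interpolate can all be computed in parallel. Hence $\lambda^A$ can be proportional to $p$. The costs add because the edges of this simplex of exponents multiply.

We now make this precise. We write $\|\cdot\|$ for the maximum norm on $\mathbb C^N$ and $B(x,r)$ for its closed balls. Let $\mathcal F$ be the class of functions

$$F(x)=x-\Phi(x),$$

where $\Phi$ is holomorphic for $\|x\|<1$, real at real points, and bounded by $1/100$. Near a simple zero, any real analytic function takes this form after an affine substitution in $x$ and a scaling, neither of which mixes the components. By Cauchy's estimate, $\Phi$ has Lipschitz constant at most $1/50$ on $B(0,1/2)$. So $F$ has exactly one zero $x^*$, which is real and satisfies $\|x^*\|\le1/100$.

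A finite nonempty set $D\subset\mathbb N^N$, where $\mathbb N=\{0,1,\dots\}$, is a *lower set* if $\alpha\le\gamma\in D$ implies $\alpha\in D$. Interpolation on lower sets is classical (see [9]). We need the following estimate.

LEMMA 2.1. *Let $D$ be a lower set. There is a constant $C_0\ge2|D|$ with the following property. Let $\varphi$ be holomorphic with $|\varphi|\le S$ for $\|y\|<R$, and let $0<\delta_j\le\tau_j\le R/C_0$. Then exactly one polynomial $Q$ with exponents in $D$ agrees with $\varphi$ at the nodes $(\alpha_1\delta_1,\dots,\alpha_N\delta_N)$, $\alpha\in D$, and*

$$|\varphi(y)-Q(y)|\le C_0S\max_{\gamma\notin D}(\tau/R)^\gamma\qquad\text{if } |y_j|\le\tau_j\text{ for all } j.$$

PROOF. Let $P_\alpha(y)=\prod_j\prod_{0\le l<\alpha_j}(y_j-l\delta_j)$. This polynomial is nonzero at the node with index $\gamma$ exactly when $\alpha\le\gamma$. So the interpolation problem is triangular in the basis $\{P_\alpha\}_{\alpha\in D}$, and each $P_\alpha$ with $\alpha\notin D$ vanishes at all nodes.

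We have $y^\gamma=\sum_{\alpha\le\gamma}s_{\gamma\alpha}\delta^{\gamma-\alpha}P_\alpha(y)$, where $s_{\gamma\alpha}$ is a product of Stirling numbers of the second kind. The interpolant of $y^\gamma$ consists of the terms with $\alpha\in D$. For these, $0\le s_{\gamma\alpha}\le|D|^{|\gamma|}$ and $|P_\alpha(y)|\le\alpha!\,\tau^\alpha$. The interpolation error for $y^\gamma$ is thus at most $C(|D|\tau)^\gamma$, with $C$ depending only on $D$. It is zero if $\gamma\in D$.

By Cauchy's estimate, the error for $\varphi$ is at most $CS\sum_{\gamma\notin D}(|D|\tau/R)^\gamma$. Since $|D|\tau_j/R\le1/2$, this sum is at most $2^N$ times the sum over the finitely many minimal elements of $\mathbb N^N\setminus D$. □

Choose $\lambda>1$, positive integers $d_1,\dots,d_N$, and positive numbers $c_1,\dots,c_N$ such that $c_j\lambda^{-d_j}\le c_i$ for all $i,j$. For a large constant $K$, put

$$D_i=\Big\{\alpha\in\mathbb N^N:\sum_j\alpha_jc_j\lambda^{-d_j}\le c_i\Big\},\qquad \delta_j(k)=\exp(-Kc_j\lambda^{k-d_j}). \tag{2.1}$$

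Each $D_i$ is a lower set containing the unit vectors.

*Definition.* An *asynchronous interpolation method* (AIM) starts from an approximation $x^0$. At step $k=0,1,\dots$ it holds a polynomial model $M^k=(M^k_1,\dots,M^k_N)$ of $F$, with local inverse $X^k$.

(i) The approximation to $x^*$ at step $k$ is $X^k(0)$.

(ii) To *launch* component $i$ at step $k$ is to start evaluating $f_i$ at the points
$$X^k(\alpha_1\delta_1(k),\dots,\alpha_N\delta_N(k)),\qquad\alpha\in D_i.$$
The results determine the interpolant $Q^k_i$ of $f_i\circ X^k$ with exponents in $D_i$.

(iii) For each $i$ and $k$,
$$M_i^k=Q_i^l\circ M^l\qquad\text{for some } l\ge0 \text{ with } k-d_i\le l<k. \tag{2.2}$$
For $k<d_i$, we also allow $M^k_i(x)=x_i-x_i^0$.

Here $X^k(y)$ is the limit of the iteration $x\leftarrow x-M^k(x)+y$, started at the preceding approximation. Finding it requires no evaluation of $F$. The use of coordinates adapted to the individual equations goes back, in linear form, to [3, 5].

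THEOREM 2.1. *If $K$ is large enough and $\|x^0-x^*\|$ is small enough, then every AIM is well defined, and*

$$\|X^k(0)-x^*\|\le2\max_j\delta_j(k)\qquad\text{for all } k.$$

*Both thresholds are uniform over $F\in\mathcal F$.*

PROOF. Let $C_0$ serve in Lemma 2.1 for all $D_i$. Put $\kappa=1/(1024C_0)$, $r_k=\kappa^{k+1}$, and $d=\max d_j$. Choose $\eta>0$ such that $\sum_j\gamma_jc_j\lambda^{-d_j}\ge c_i+\eta$ whenever $\gamma\notin D_i$. Since $\log(1/r_l)$ is linear in $l$, we can take $K$ so large that, for all $i,j$ and $l\ge0$,

$$C_0\delta_j(l)\le r_{l+d}/4,\qquad C_0(4/r_l)^{|D_i|}\le\exp(K\eta\lambda^l). \tag{2.3}$$

We prove by induction on $k$ that, for every $i$,

$$|M^k_i(x)-(x_i-x_i^*)|\le r_k/8\quad\text{on } B(x^*,r_k), \tag{2.4}$$

$$|M_i^k(x^*)|\le\delta_i(k). \tag{2.5}$$

The initial models satisfy both conditions if $x^0$ is close enough to $x^*$.

Suppose that the conditions hold at step $l$. By (2.4) and Cauchy's estimate, $x-M^l(x)$ has Lipschitz constant at most $1/4$ on $B(x^*,r_l/2)$. For $\|y\|<r_l/4$, the map $x\mapsto x-M^l(x)+y$ is therefore a contraction of this ball. Its fixed point $X^l(y)$ is holomorphic in $y$ and real for real $y$. Moreover,

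$$\|X^l(0)-x^*\|\le\tfrac43\|M^l(x^*)\|.$$

This gives the asserted error bound. By (2.3), it also shows that $X^l(0)$ is an admissible starting point at step $l+1$. The function $\varphi=f_i\circ X^l$ satisfies the hypothesis of Lemma 2.1 with $R=r_l/4$ and $S=r_l$.

Now let $M_i^k$ be given by (2.2). If $x\in B(x^*,r_k)$, then $y=M^l(x)$ satisfies $\|y\|\le2r_k$ and $X^l(y)=x$. Every $\gamma\notin D_i$ has degree at least 2, so the lemma with $\tau_j=2r_k$ gives

$$|M^k_i(x)-f_i(x)|\le C_0r_l(8r_k/r_l)^2\le64C_0\kappa r_k=r_k/16.$$

Since $|f_i(x)-(x_i-x_i^*)|\le r_k/50$, we obtain (2.4).

Next apply the lemma with $\tau_j=\delta_j(l)$ at $y=M^l(x^*)$, where $\varphi(y)=0$. The maximum in the lemma is attained at a minimal $\gamma\notin D_i$, which has degree at most $|D_i|$. Hence

$$|M_i^k(x^*)|\le C_0(4/r_l)^{|D_i|}\exp(-K(c_i+\eta)\lambda^l)\le\exp(-Kc_i\lambda^l)\le\delta_i(k).\qquad\square$$

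*Remark.* A fixed number of steps $x\leftarrow\Phi(x)$ from the origin supplies $x^0$. This adds only a constant to the running time.

## 3. *Optimal Method in the Class of All Algorithms*

Our machine has $p$ processes and obeys the following rules.

(a) A process performs one evaluation at a time, without interruption. Evaluations start at integer times $t\ge0$, at any points of $(-1,1)^N$.

(b) A *value evaluation* returns $f_i(x)$ after $a_i$ units of time, where $a_i$ is a positive integer.

(c) A *derivative evaluation* returns $f_i(x)$ and all its partial derivatives up to a fixed order, $m$ numbers in all. It takes an integer time $b_i>a_i$.

(d) Arithmetic and communication take no time.

At each time $t$, an *algorithm* chooses evaluations for any of the free processes and names an approximation $\hat x_t$. These choices are arbitrary measurable functions of the results received so far and of a random seed. Put $e_t=\|\hat x_t-x^*\|$.

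For lower bounds we use a single distribution of problems. Let $\omega_\alpha=\prod_j(2+\alpha_j)^2$ and

$$f_i(x)=x_i-\sum_\alpha\xi_{i\alpha}\,x^\alpha/\omega_\alpha, \tag{3.1}$$

where the $\xi_{i\alpha}$ are independent standard normal variables. Since $\sum1/\omega_\alpha<\infty$, the series almost surely converges absolutely for $\|x\|\le1$, and the event $E=\{F\in\mathcal F\}$ has positive probability. Let $\Gamma$ be the law of $F$ given $E$.

*Definition.* A number $\mu>1$ is *attainable* if some deterministic algorithm using only values satisfies $\sup_{F\in\mathcal F}e_t\le\exp(-c\mu^t)$ for some $c>0$ and all large $t$. It is a *barrier* if, for each $\eta>0$, there is a $K$ such that every algorithm satisfies

$$e_t\ge\exp(-K\mu^t)\qquad\text{for all } t\ge0$$

with probability at least $1-\eta$ when $F$ has law $\Gamma$.

Let $\rho_-(p)$ be the supremum of the attainable numbers and $\rho_+(p)$ the infimum of the barriers. Clearly $\rho_-\le\rho_+$. A statement about the *optimal order* $\rho(p)$ will mean that statement for both $\rho_-(p)$ and $\rho_+(p)$.

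Every algorithm almost surely has order at most $\rho_+$. Also, if $\mathrm{comp}(\epsilon,p)$ is the least time in which error $\epsilon$ can be guaranteed on $\mathcal F$, then

$$\frac{1-o(1)}{\log\rho_+(p)}\le\frac{\mathrm{comp}(\epsilon,p)}{\log\log(1/\epsilon)}\le\frac{1+o(1)}{\log\rho_-(p)}\qquad(\epsilon\to0).$$

THEOREM 3.1. *Fix $N$, $m$, and the costs. Let $A=\sum a_i$, $\bar a=(a_1\cdots a_N)^{1/N}$, and $g=\gcd(a_1,\dots,a_N)$. Then, as $p\to\infty$,*

$$\rho(p)^A=(1+o(1))\,\frac{(N-1)!\,g}{\bar a}\,p. \tag{3.2}$$

The method that attains (3.2) is the following AIM. Take one step every $g$ units of time, and launch every component at every step without waiting for earlier launches to end. Then (2.2) holds with $d_i=a_i/g$, and $\sum_id_i|D_i|$ processes suffice. Choose $c_i=d_i^{-1/N}$, which is admissible for large $\lambda$. Counting lattice points in (2.1) gives, as $\lambda\to\infty$,

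$$\sum_id_i|D_i|\sim\sum_i\frac{d_ic_i^N\lambda^{A/g}}{N!\,c_1\cdots c_N}=\frac{\bar a\,\lambda^{A/g}}{(N-1)!\,g}. \tag{3.3}$$

By Theorem 2.1, $\lambda^{1/g}$ is attainable. Thus $\rho_-(p)^A$ is at least the right side of (3.2). For example, two equations with costs 3 and 2 are solved with order asymptotic to $(p/\sqrt6)^{1/5}$.

For the converse we need a lemma. Given positive weights $w=(w_1,\dots,w_N)$, list the numbers $\alpha\cdot w$, $\alpha\in\mathbb N^N$, in increasing order with repetitions. Let $\Lambda(n;w)$ be the $(n+1)$st. It is nondecreasing in $n$ and $w$, and homogeneous of degree one in $w$. Moreover,

$$\Lambda(n;w)\le n\|w\|,\qquad\Lambda(n;w)\le(N!\,n\,w_1\cdots w_N)^{1/N}. \tag{3.4}$$

The first bound comes from the multiples of one unit vector. For the second, the unit cubes based at the lattice points with $\alpha\cdot w\le v$ cover a simplex slightly larger than $\{z\ge0:z\cdot w\le v\}$. So there are more than $v^N/(N!\prod w_j)$ such points.

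LEMMA 3.1. *Fix an integer $L\ge1$ and $\eta>0$. Let $n_i(s)$ and $n_i'(s)$ be the numbers of value and derivative evaluations of $f_i$ started in $(s-L,s]$. There is a constant $C$, independent of the algorithm, such that the following holds with probability at least $1-\eta$ when $F$ has law $\Gamma$.*

*There are nondecreasing sequences $W_i(t)\ge1$, with $W_i(t)=W_i(0)\le C$ for $t\le0$, such that $W_i$ changes only when an evaluation of $f_i$ ends. They satisfy*

$$\log(1/e_t)\le2\|W(t)\|+C(t+1)\qquad(t\ge0) \tag{3.5}$$

*and, for $t\ge1$,*

$$W_i(t)\le W_i(t-L)+\Lambda\big(n_i(t-a_i);W(t-a_i)\big)+\Lambda\big(mn_i'(t-b_i);W(t-b_i)\big)+Ct. \tag{3.6}$$

The number $\exp(-W_i(t))$ will be the remaining uncertainty of $f_i$ at the zero. As in [4], we bound it from below by a product of factors that vanish where $f_i$ has been evaluated. In several variables such factors vanish on hypersurfaces, and the main task is to keep $x^*$ away from them.

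We use the inequality of Carbery and Wright [6]: if $P\ne0$ is a real polynomial of degree at most $n$ and $Z$ is a nondegenerate Gaussian vector, then

$$\Pr\big\{|P(Z)|\le\varepsilon\,(\mathbb E P(Z)^2)^{1/2}\big\}\le Cn\,\varepsilon^{1/n}, \tag{3.7}$$

where $C$ is an absolute constant.

PROOF OF LEMMA 3.1. We work with the unconditioned law (3.1), extending the algorithm arbitrarily to data that do not come from $\mathcal F$. Constants $C$ may depend on $N,p,m,L$ and the costs.

*Step 1. The uncertainty.* Let $\mathcal H$ be the Hilbert space of real power series with $\|h\|_{\mathcal H}^2=\sum\omega_\alpha^2h_\alpha^2$. Values and derivatives at points of $(-1,1)^N$ are continuous functionals on $\mathcal H$. Since $\sum\omega_\alpha^{-2}<e^{-2}$, we have $|h(x)|\le e^{-1}\|h\|_{\mathcal H}$. Also,

$$\|hh'\|_{\mathcal H}\le C\|h\|_{\mathcal H}\|h'\|_{\mathcal H}. \tag{3.8}$$

Indeed, $\frac{2+k+l}{(2+k)(2+l)}\le\frac1{2+k}+\frac1{2+l}$. Hence $\sum_{\alpha\le\gamma}(\omega_\gamma/\omega_\alpha\omega_{\gamma-\alpha})^2$ is bounded uniformly in $\gamma$, and (3.8) follows by the Cauchy–Schwarz inequality.

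Let $I_i(t)$ be the subspace of $\mathcal H$ on which all evaluations of component $i$ completed by time $t$ return zero. By Leibniz's rule it is an ideal. Put

$$\sigma_i(t,x)=\max\{|h(x)|:h\in I_i(t),\ \|h\|_{\mathcal H}\le1\},\qquad W_i(t)=-\log\sigma_i(t,x^*).$$

The function $\sigma_i(t,\cdot)$ is continuous. The sequence $W_i$ is nondecreasing, is at least 1, and changes only when an evaluation of $f_i$ ends. Taking $h$ constant gives $W_i(0)\le N\log4$. Finiteness for $t>0$ is proved in Step 5.

Let $\mathcal A_s$ be the $\sigma$-field generated by the seed and the results received by time $s$. Given $\mathcal A_s$, the $f_j$ are independent Gaussian functions. Their means $\bar f_j$ lie in $\mathcal H$, and the standard deviation of a functional of $f_j$ is the norm of that functional on $I_j(s)$. Furthermore,

$$\mathbb E\|\bar f_j-x_j\|^2_{\mathcal H}\le mps. \tag{3.9}$$

These are standard facts about adaptive Gaussian information [15]. To verify them, orthonormalize the functionals of each component in their order of arrival. Each is determined by earlier data. Unless it is redundant, it reveals one fresh standard normal coordinate and leaves the law of the orthogonal coordinates unchanged.

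*Step 2. The density of the zero.* Fix $s\ge0$, condition on $\mathcal A_s$, and write $\sigma_j(x)=\sigma_j(s,x)$. Define the measure

$$\nu(S)=\Pr\{E,\ x^*\in S\mid\mathcal A_s\}.$$

On the open set $U$ of points of $(-1/2,1/2)^N$ where all $\sigma_j$ are positive, $\nu$ has density at most

$$\prod_j\sigma_j(x)^{-1}\exp\Big(-\frac{\bar f_j(x)^2}{2\sigma_j(x)^2}\Big). \tag{3.10}$$

This is an elementary form of the Kac–Rice bound. On $E$, the condition $\|x^*-x\|\le\varepsilon$ implies $\|F(x)\|\le2\varepsilon$. The conditional probability of the latter, divided by $(2\varepsilon)^N$, tends to $(2/\sqrt{2\pi})^N<1$ times (3.10). The convergence is uniform on compact subsets of $U$, so covering by small cubes proves the claim.

*Step 3. Coordinates.* Let $u\ge1$ be a parameter and put $q=u(s+2)^2$. Call the time $s$ *regular* if $\Pr\{E\mid\mathcal A_s\}\ge1/q$ and $\|\bar f_j-x_j\|_{\mathcal H}\le q$ for all $j$. By (3.9), the probability that $E$ holds and $s$ is not regular is at most $C/q$.

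At a regular time put $M=\mathbb E[F\mid\mathcal A_s,E]$. This is an average of members of $\mathcal F$, so it belongs to $\mathcal F$. Conditioning a Gaussian variable on an event of probability at least $1/q$ moves its mean by at most $\sqrt{2\log q}$ standard deviations, by Jensen's inequality for the exponential. Applied to point values and to finite combinations of coefficients, this gives

$$|M_j(x)-\bar f_j(x)|\le\sqrt{2\log q}\;\sigma_j(x),\qquad\|M_j-\bar f_j\|_{\mathcal H}\le\sqrt{2\log q}.$$

Consequently, $\|M_j\|_{\mathcal H}\le Cq$ and $\bar f_j^2\ge M_j^2/2-2\sigma_j^2\log q$.

For a vector $k$ of positive integers, let

$$U_k=\{x\in U:\lfloor-\log\sigma_j(x)\rfloor=k_j\text{ for all } j\},\qquad z_j=e^{k_j}M_j(x).$$

On $U_k$, the density (3.10) is at most $(eq)^N\prod_je^{k_j}\exp(-z_j^2/4)$. Since $M\in\mathcal F$, the map $x\mapsto z$ is injective on $U$ and has Jacobian determinant at least $2^{-N}\prod_je^{k_j}$. Hence the image of $\nu|_{U_k}$ under this map is at most $Cq^N$ times the centered Gaussian measure with covariance $2I$.

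*Step 4. The factors.* A *batch* at time $s$ consists of the evaluations of one component and one kind started in $(s-L,s]$. There are $2N$ batches. Their points are determined by $\mathcal A_s$, even if their results are still pending. Consider a batch that returns $n$ numbers, so that $n\le\bar n:=mpL$.

For each $k$, take the $n+1$ exponents with the smallest values of $\alpha\cdot k$. They form a lower set and so have degree at most $n$. By linear algebra, some polynomial $P$ with these exponents has largest coefficient of modulus 1 and is such that the batch returns only zeros on $h=P\circ M$. We make these choices by a fixed rule. By (3.8),

$$\|h\|_{\mathcal H}\le(Cq)^{\bar n}.$$

As a polynomial in $z$, the function $h$ has a coefficient of modulus at least $e^{-\Lambda(n;k)}$. All norms on polynomials of degree at most $\bar n$ are equivalent. Thus Step 3 and (3.7) give

$$\nu\Big\{x\in U_k:|h(x)|\le e^{-\Lambda(n;k)}\Big(q^{N+1}\prod_jk_j^2\Big)^{-\bar n}\Big\}\le\frac C{q\prod_jk_j^2}.$$

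Directly from (3.10), we also have

$$\nu\{x\in U_k:\|x-\hat x_s\|\le e^{-2\|k\|}/q\}\le Ce^{-\|k\|}/q.$$

Sum these bounds over $k$, the batches, and $s$. The probability that $E$ holds and that either some time is irregular or $x^*$ lies in one of these exceptional sets is at most $C/u$. Fix $u$ so that $C/u\le\eta\Pr(E)$, and discard this event. From now on $C$ may also depend on $\eta$.

Whenever $W(s)$ is finite, $x^*$ lies in $U_k$ with $k_j=\lfloor W_j(s)\rfloor$. Then (3.5) holds at time $s$, and each batch at time $s$ annihilates some $h$ with

$$-\log\frac{|h(x^*)|}{\|h\|_{\mathcal H}}\le\Lambda(n;W(s))+C\log(s+2+\|W(s)\|). \tag{3.11}$$

*Step 5. Multiplication.* Suppose that $W(t-1)$ is finite. The evaluations of $f_i$ ending in $(t-L,t]$ form a value batch at time $t-a_i$ and a derivative batch at time $t-b_i$. Take their factors from (3.11), using $h=1$ for an empty batch. Multiply them by an element of $I_i(t-L)$ that attains $\sigma_i(t-L,x^*)$. The product lies in $I_i(t)$.

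By (3.8), we obtain (3.6) with $C\log(t+2+\|W(t-1)\|)$ in place of $Ct$. Induction and the first inequality in (3.4) now give $\|W(t)\|\le C^{t+1}$. So $W(t)$ is always finite, and the logarithmic term is $O(t)$. □

PROOF OF THEOREM 3.1. In view of (3.3), it remains to bound $\rho_+$. Apply the lemma with $L=1$, and consider a run on which its conclusion holds. The algorithm may shift its processes among the components as it goes, so we build a majorant of $W$ that follows these shifts.

Fix $\theta\in(0,1)$. For an integer $t$, put

$$v_i(t)=\theta+\frac1p\sum_{\lfloor s/g\rfloor=\lfloor t/g\rfloor}n_i(s).$$

A process starts at most one evaluation in $g$ consecutive instants. Hence $\theta\le v_i(t)\le2$, and clearly $n_i(t)\le pv_i(t)$. Define $z(t)=0$ for $t<0$ and

$$z(t)=\frac1N\sum_i\Big(z(t-a_i)+\frac1N\log v_i(t-a_i)\Big)\qquad(t\ge0). \tag{3.12}$$

We claim that $|z(t)-z(t-1)|$ has a bound depending only on $\theta$ and the costs. The function $z$ is constant on the blocks of length $g$. Its generating function $Z(\zeta)=\sum_{l\ge0}z(gl)\zeta^l$ satisfies

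$$\Big(1-\frac1N\sum_i\zeta^{a_i/g}\Big)Z(\zeta)=R(\zeta),$$

where the coefficients of $R$ are bounded in terms of $\theta$. The exponents $a_i/g$ have greatest common divisor 1. So the polynomial in parentheses equals $(1-\zeta)S(\zeta)$, where $S$ has no zero in $|\zeta|\le1$. The coefficients of $1/S$ are then absolutely summable, and those of $(1-\zeta)Z=R/S$ are bounded. This proves the claim.

Define $\mu$ by $\mu^A=(1+\theta)^NN!\,p$, and put

$$G(t)=\mu^te^{z(t)},\qquad V_i(t)=(1+\theta)\big(N!\,p\,v_i(t-a_i)\big)^{1/N}G(t-a_i).$$

By (3.12), the geometric mean of $V_1(t),\dots,V_N(t)$ equals $G(t)$ for $t\ge0$. By the claim and the inequality $b_i>a_i$, there is a constant $C_1$, independent of $p$ and of the run, such that

$$V_i(t-1)\le\frac{C_1}\mu V_i(t),\qquad(N!\,mp)^{1/N}G(t-b_i)\le\frac{C_1}\mu V_i(t).$$

Take $p$ so large that $(1+\theta)^{-1}+2C_1/\mu<1$. Then $V_i(t)\ge2^tV_i(0)$, and $V_i(0)$ does not depend on the run.

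We show by induction that $W_i(t)\le KV_i(t)$ for $t\ge0$ if $K$ is large. This is clear for $t=0$. For $t\ge1$, use (3.6) and the second inequality in (3.4), noting that batches at negative times contribute zero:

$$W_i(t)\le KV_i(t)\Big(\frac{C_1}\mu+\frac1{1+\theta}+\frac{C_1}\mu\Big)+Ct\le KV_i(t).$$

The choice of $K$ is independent of the algorithm and the run. By (3.5), $\log(1/e_t)\le K'G(t)$ for another such constant $K'$.

It remains to bound $z$. Summing (3.12) over $0\le t\le T$ and using the claim, we get

$$Az(T)=\frac1N\sum_{t=0}^T\sum_i\log v_i(t-a_i)+O(1).$$

Every evaluation counted on the right ends by time $T+g$ and is counted at most $g$ times. Only $p(T+g)$ units of process time are available by then. Therefore

$$\sum_{t=0}^T\sum_ia_iv_i(t-a_i)\le(g+\theta A)(T+g).$$

The inequality of the arithmetic and geometric means yields

$$Az(T)\le T\log\frac{g+\theta A}{N\bar a}+O(1).$$

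Hence, for all large $p$,

$$\rho_+(p)^A\le(1+\theta)^N\,\frac{(N-1)!\,(g+\theta A)}{\bar a}\,p.$$

Since $\theta$ is arbitrary, (3.2) follows. □

COROLLARY 3.1. *Fix $N$ and let $p\to\infty$.*

(i) *Suppose, as in [2], that a process evaluates all of $F$ in time $n_0$ or all of $F'$ in time $n_1$. If $n_1>n_0$ are integers, then $\rho(p)^{n_0}\sim(N!\,p)^{1/N}$.*

(ii) *Suppose that the costs are fixed real numbers with $b_i\ge a_i>0$, and that evaluations may start at any real time. Then $\log\rho(p)\sim(\log p)/A$, so (1.1) holds.*

PROOF. (i) Such a machine is simulated by $Np$ of our processes with $a_i=n_0$ and $b_i=n_1$. Conversely, for equal costs our method evaluates all components at the same points. Now apply (3.2) and (3.3).

(ii) With integer costs, real starting times give no advantage. Round every starting time down; this creates no overlap on any process. At integer time $t$, the new algorithm has every result that the old one receives before $t+1$. It can therefore make at once all the decisions that the old one makes in $[t,t+1)$.

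For real costs, take a small time unit $h$. Our method can wait as though the costs were $h\lceil a_i/h\rceil$. Reducing the costs to $h(\lfloor a_i/h\rfloor-1)$ for values and $h\lfloor a_i/h\rfloor$ for derivatives can only help an algorithm. Apply Theorem 3.1 in both cases and let $h\to0$. □

*Remark.* The order guaranteed in [2] is at most 2 per $n_0$ units of time, whatever the number of processes. By part (i), when evaluations dominate the cost, this limit comes from the restriction to Newton steps. The arithmetic of an AIM grows with $p$, however, and we make no claim about models that charge for it.

## 4. *Dependence on the Dimension*

Theorem 3.1 does not say how large $p$ must be in terms of $N$. In this section we allow only value evaluations and prove two results that address this. Put

$$H(\lambda)=\#\Big\{\alpha\in\mathbb N^N:\sum_j\alpha_j\lambda^{-a_j}\le1\Big\},\qquad\lambda_p=\sup\{\lambda>1:AH(\lambda)\le p\}.$$

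THEOREM 4.1. *Suppose that only values may be evaluated. For every $N$, all integer costs, and every $p\ge(N+1)^2A^3$,*

$$\lambda_p\le\rho(p)\le\lambda_p^4.$$

*Thus, as $\epsilon\to0$, no algorithm gains more than a factor 4 over the class of AIMs.*

PROOF. The AIM with $d_i=a_i$, $c_i=1$, and one step per unit of time uses $AH(\lambda)$ processes. This gives the first inequality.

Let $\lambda>\lambda_p$ and $u_j=\lambda^{-a_j}$. Call the index $j$ *slow* if $u_j\le1/2$. Let $S$ consist of the exponents counted by $H(\lambda)$ that involve only slow indices. Any exponent counted by $H(\lambda)$ has total degree at most 1 in the other indices. Hence

$$|S|\ge\frac{H(\lambda)}{N+1}>\frac p{A(N+1)},\qquad\text{so}\qquad|S|^2>pA.$$

In particular, a slow index exists.

Put $l_j=\lfloor1/u_j\rfloor+1$. The vectors $(\alpha_j+l_j\alpha_j')_j$ with $\alpha,\alpha'\in S$ are distinct. For slow $j$ we have $u_j^3\le1/8$ and $u_j^3l_j\le3/8$. So each of these vectors has weight at most $1/2$ for the weights $u_j^4$. With $\mu=\lambda^4$, it follows that

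$$\Lambda\big(pA;(\mu^{-a_j})_j\big)\le\tfrac12,\qquad\mu^{-A}\le\tfrac1{16}.$$

Apply Lemma 3.1 with $L=A$. For large $K$, the bound $W_i(t)\le K\mu^{t-a_i}$ holds for $-A\le t\le0$. It then holds for all later $t$, because (3.6) gives

$$W_i(t)\le K\mu^{t-a_i}\big(\tfrac1{16}+\tfrac12\big)+Ct.$$

By (3.5), $\mu$ is a barrier. □

For equal costs and polynomially many processes, the limit can be found exactly.

THEOREM 4.2. *Suppose that only values may be evaluated and that all $a_i=1$. Let $\gamma>2$ be fixed and not an integer, and let $p=\lfloor N^\gamma\rfloor$. Then*

$$\lim_{N\to\infty}\rho(p)=\lfloor\gamma\rfloor.$$

PROOF. Put $k=\lfloor\gamma\rfloor$. For $1<\lambda<k$, we have $AH(\lambda)\le N\binom{N+k-1}{k-1}$, which is at most $p$ for large $N$. Hence $\rho_-\ge k$.

Fix $\mu>k$, and choose $L$ with $2\mu^{-L}+k/\mu<1$. For large $N$, the monomials in $\lceil N/2\rceil$ variables include more than $2pL/N$ of degree at most $k$. They also include more than $pL$ of degree at most $k+1$.

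Apply Lemma 3.1. We claim that, for large $K$ and all $t\ge-L$, every $W_i(t)$ is at most $2K\mu^t$ and at least half of them are at most $K\mu^t$. This is clear for $t\le0$. If it holds before time $t$, then (3.6) and the second monomial count give

$$W_i(t)\le K\mu^t\Big(2\mu^{-L}+\frac{k+1}\mu\Big)+Ct\le2K\mu^t.$$

Since $\sum_in_i(t-1)\le pL$, at least half of the components have $n_i(t-1)\le2pL/N$. For these, the first count replaces $k+1$ by $k$ and gives $W_i(t)\le K\mu^t$. The claim follows, and $\mu$ is a barrier. □

*Remark.* Newton's method with difference quotients has order 2 on $N(N+1)$ processes. To be four times as fast, an algorithm needs order 16. For large $N$, this is impossible with $N^\gamma$ processes when $\gamma<16$. So the pessimistic conclusion of [2] survives in this form for large systems and arbitrary derivative-free algorithms.

## 5. *Comparison with Synchronized Methods*

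Call an algorithm *synchronized* if it runs in consecutive nonempty stages. In a stage each process performs at most one evaluation, and all evaluations start together. The next stage begins when the last of them ends. The algorithm may choose adaptively which components to evaluate in each stage, so a slow equation need not delay every stage. Let $\rho^{\mathrm{syn}}(p)$ be the optimal order for such algorithms, with the convention of Section 3.

The ratio $\log\rho/\log\rho^{\mathrm{syn}}$ is the factor by which synchronization increases the solution time as $\epsilon\to0$. Random delays are known to cause a penalty logarithmic in $p$ [10]. The penalty below arises with fixed and known evaluation times.

THEOREM 5.1. *For every $N$ and all integer costs,*

$$\limsup_{p\to\infty}\frac{\log\rho(p)}{\log\rho^{\mathrm{syn}}(p)}\le2(1+\log_2N). \tag{5.1}$$

*For the costs $a_i=N!/i$,*

$$\liminf_{p\to\infty}\frac{\log\rho(p)}{\log\rho^{\mathrm{syn}}(p)}\ge\frac12\log N-1. \tag{5.2}$$

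PROOF. Number the components so that $a_1\ge\cdots\ge a_N$, and put $a_{N+1}=0$.

For (5.1), let $J=\lfloor\log_2N\rfloor$ and put $d_i=2^{J-l}$ when $2^l\le i<2^{l+1}$. Run an AIM with $c_i=1$ and one step per stage, launching component $i$ at the steps divisible by $d_i$. Condition (2.2) holds. The method uses $O(\lambda^{\sum d_i})$ processes, and $\sum d_i\le(J+1)2^J$. Any $2^J$ consecutive stages last at most $\sum_{l=0}^J2^la_{2^l}\le2A$ units of time. Hence

$$\log\rho_-^{\mathrm{syn}}(p)\ge\frac{\log p-O(1)}{2(J+1)A},$$

and Theorem 3.1 gives (5.1).

For (5.2), we first show that, for all costs,

$$\log\rho_+^{\mathrm{syn}}(p)\le\frac{2\log p}{\beta^2}+O(1),\qquad\beta=\sum_i\sqrt{a_i-a_{i+1}}. \tag{5.3}$$

Apply Lemma 3.1 with $L=1$. Let $W^k$ be the value of $W$ after $k$ stages, and let $G_k$ be the geometric mean of its entries. Stage lengths are bounded. So if $f_i$ is evaluated in stage $k$, then (3.4) and (3.6) give

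$$W_i^k\le W_i^{k-1}+RG_{k-1}+Ck,\qquad R=2(N!\,mp)^{1/N}.$$

Otherwise $W_i^k=W_i^{k-1}$.

Put $\hat G_k=\max(G_k,2\hat G_{k-1})$, where the constant $\hat G_0\ge\|W^0\|$ is so large that $2^{k-1}\hat G_0\ge Ck$ for all $k\ge1$. Let $\tau_i(k)+1$ be the last of the first $k$ stages in which $f_i$ is evaluated, with $\tau_i(k)=0$ if there is none. Summing a geometric series gives

$$W_i^k\le(2R+3)\,\hat G_{\tau_i(k)}. \tag{5.4}$$

Let $\Delta_k=\log(\hat G_k/\hat G_{k-1})$ if $\hat G_k=G_k$, and let $\Delta_k=0$ otherwise. When $\Delta_k>0$, multiplying (5.4) over $i$ gives

$$\sum_i\ \sum_{\tau_i(k)<l\le k}\Delta_l\le P,\qquad P:=N\log(2R+3)=\log p+O(1). \tag{5.5}$$

Consider the first $n$ stages. Let $T$ be their total length, let $S=\sum_{k\le n}\Delta_k$, and let $k_i$ be the number of them that last at least $a_i$ units. Then

$$\sum_i(a_i-a_{i+1})(k_i+1)\le T+a_1. \tag{5.6}$$

The values of $\tau_i$ divide $\{1,\dots,n\}$ into at most $k_i+1$ intervals. On each such interval $I$,

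$$\sum_{k\in I}\Delta_k\sum_{\tau_i(k)<l\le k}\Delta_l\ge\frac12\Big(\sum_{k\in I}\Delta_k\Big)^2.$$

Multiply (5.5) by $\Delta_k$ and sum over $k\le n$. Two applications of the Cauchy–Schwarz inequality, the second using (5.6), give

$$PS\ge\frac{S^2}2\sum_i\frac1{k_i+1}\ge\frac{S^2\beta^2}{2(T+a_1)}.$$

Since $n\le T$, it follows that

$$\log(\hat G_n/\hat G_0)\le S+n\log2\le\frac{2P}{\beta^2}(T+a_1)+T\log2.$$

Together with (5.4), the monotonicity of $W$, and (3.5), this proves (5.3).

By (5.3) and Theorem 3.1, the lower limit in (5.2) is at least $\beta^2/(2A)$. Let $h_N=\sum_{i\le N}1/i$. For $a_i=N!/i$, we have $A=N!\,h_N$ and

$$\beta\ge\sqrt{N!}\,\sum_{i\le N}\frac1{i+1}\ge\sqrt{N!}\,(h_N-1).$$

Therefore $\beta^2/(2A)\ge h_N/2-1\ge\frac12\log N-1$. □

By Theorem 5.1, when processes are plentiful, the largest advantage of the best asynchronous algorithm over the best synchronized one for $N$ equations is of exact order $\log N$.

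## REFERENCES

1. BAUDET, G. M. Asynchronous iterative methods for multiprocessors. *J. ACM 25*, 2 (1978), 226–244.
2. BOJAŃCZYK, A. Optimal asynchronous Newton method for the solution of nonlinear equations. *J. ACM 31*, 4 (1984), 792–803.
3. BRENT, R. P. Some efficient algorithms for solving systems of nonlinear equations. *SIAM J. Numer. Anal. 10* (1973), 327–344.
4. BRENT, R., WINOGRAD, S., AND WOLFE, P. Optimal iterative processes for root-finding. *Numer. Math. 20* (1973), 327–341.
5. BROWN, K. M. A quadratically convergent Newton-like method based upon Gaussian elimination. *SIAM J. Numer. Anal. 6* (1969), 560–569.
6. CARBERY, A., AND WRIGHT, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett. 8* (2001), 233–248.
7. CASTRO MARÍN, R. A. Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801, 2026.
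8. CHAYTI, E. M., AND JAGGI, M. Second-order optimization with asynchronous curvature. arXiv:2510.15714, 2025.
9. DYN, N., AND FLOATER, M. S. Multivariate polynomial interpolation on lower sets. *J. Approx. Theory 177* (2014), 34–42.
10. HANNAH, R., AND YIN, W. More iterations per second, same quality: Why asynchronous algorithms may drastically outperform traditional ones. arXiv:1708.05136, 2017.
11. HANNAH, R., AND YIN, W. On unbounded delays in asynchronous parallel fixed-point algorithms. arXiv:1609.04746, 2016.
12. KUNG, H. T. Synchronized and asynchronous parallel algorithms for multiprocessors. In *Algorithms and Complexity: New Directions and Recent Results*, J. F. Traub, Ed. Academic Press, New York, 1976.
13. MIRANKER, W. L. Parallel methods for approximating the root of a function. *IBM J. Res. Develop. 13* (1969), 297–301.
14. RICE, J. R. Matrix representations of nonlinear equation iterations—Application to parallel computation. *Math. Comp. 25* (1971), 639–647.
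15. TRAUB, J. F., WASILKOWSKI, G. W., AND WOŹNIAKOWSKI, H. *Information-Based Complexity*. Academic Press, New York, 1988.
16. TYURIN, A., AND RICHTÁRIK, P. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387, 2023.
17. WINOGRAD, S. Parallel iteration methods. In *Complexity of Computer Computations*, R. E. Miller and J. W. Thatcher, Eds. Plenum Press, New York, 1972, pp. 53–60.
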